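\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\uno}{{\mathbf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
\textsc{\Large\textbf{A short proof that minor inequalities describe the
Set Covering Polyhedron of $C^k_{2k}$ and $C^k_{3k}$}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bianchi, Nasini and Tolomei showed that, for the circulant matrices $C^k_{sk}$
with $s=2,3$ and $k\geq 3$, all non boolean facets of the set covering
polyhedron come from circulant minors and can be separated in polynomial time.
We give a short self-contained proof, the same for both values of $s$, by
inspecting the vertices of the proposed linear system. Separation takes linear
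time. The argument also shows that, for $s,k\geq 2$, this system is a complete
description exactly when $(s-3)(k-2)\leq 8$.
\end{abstract}

\section{Introduction}

A \emph{cover} of a $0,1$ matrix $A$ with $n$ columns is a vector
$x\in\{0,1\}^n$ with $Ax\geq\uno$. The \emph{weighted set covering problem}
asks for a cover of least cost, that is, for
\[
\min\{c^Tx : x\in Q(A)\},
\]
where the \emph{set covering polyhedron} $Q(A)$ is the convex hull of the
covers. Linear programming applies to this problem once we know inequalities
that describe $Q(A)$ and can separate them.

For the circulant matrices $C^k_n$, Cornu\'ejols and Novick \cite{CN}
determined when the linear relaxation is already integral. Their main tool was
the circulant minor, later characterized by Aguilera \cite{Ag}. Bouchakour et
al.\ \cite{Bou} described $Q(C^3_n)$. Inequalities attached to circulant minors
were introduced by Argiroffo and Bianchi \cite{AB} and extended in
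\cite{BNT1,TT}.

In \cite{BNT2}, Bianchi, Nasini and Tolomei proved that these \emph{minor
inequalities} give all non boolean facets of $Q(C^k_{2k})$ and $Q(C^k_{3k})$.
They start from an unknown facet, restrict its coefficients by exchange
arguments, and then construct a cover of size $s+1$ that uses only the smallest
coefficients. The construction depends on $s$ and is delicate for $s=3$.
Afterwards the same authors and Torres \cite{BNTT}, following Eisenbrand et
al.\ \cite{EOSV}, described the covering polyhedra of all circular matrices.
That more general result rests on separation by negative circuits in an
auxiliary digraph and on a structural analysis of those circuits.

Here we prove the theorem of \cite{BNT2} without analyzing an unknown facet or
a negative circuit. We write down the inequalities and take a vertex of the
polyhedron they define. If its support contains a residue class modulo $k$, the
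vertex is that class. If not, its coordinates add up to at least $s+1$. Then
rounding settles the case of equality, and a count settles the other.

Section 3 contains the rounding and the count. Section 4 relates the
inequalities to minors and separates them, and Section 5 proves the theorem.
The auxiliary facts have antecedents, which we indicate where they occur; the
contribution is the vertex argument that joins them. Apart from basic
polyhedral theory, everything we use is proved below.

\section{Notations, definitions and preliminary results}

Let $2\leq k\leq n-2$. Coordinates are indexed by $\Z_n$. For
$S\subseteq\Z_n$, we write $\chi^S$ for the incidence vector of $S$ and
$x(S)=\sum_{i\in S}x_i$. Covers are identified with their supports. The rows of
the \emph{circulant matrix} $C^k_n$ are the incidence vectors of the sets
\[
C^i=\{i,i+1,\dots,i+k-1\},\qquad i\in\Z_n .
\]
The \emph{boolean inequalities} are the bounds $0\leq x_i\leq 1$ and the
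\emph{row inequalities} $x(C^i)\geq 1$. A facet is \emph{boolean} if one of
them defines it. We put
\[
R=\{x\in\R^n : x\geq 0,\ x(C^i)\geq 1 \text{ for all } i\in\Z_n\}.
\]

The polytope $Q(C^k_n)$ is full dimensional, because $\Z_n$ and all sets
$\Z_n\setminus\{i\}$ are covers. Setting one coordinate to $1$ is an affine map
that takes covers to covers, so it maps $Q(C^k_n)$ into itself. By convexity,
\begin{equation}\label{up}
y\in Q(C^k_n)\ \text{ and }\ y\leq x\leq\uno
\quad\Longrightarrow\quad x\in Q(C^k_n).
\end{equation}

For $N\subset\Z_n$, the \emph{minor} $C^k_n/N$ is obtained by deleting the
columns in $N$ and keeping one copy of each minimal row. The digraph $G(C^k_n)$
has vertex set $\Z_n$, \emph{short} arcs $(i,i+k)$ of length $k$ and
\emph{long} arcs $(i,i+k+1)$ of length $k+1$. Suppose that $N$ is the vertex
set of a simple dicycle $D$ of this digraph, and that $C^k_n/N$ is $C^{k'}_{n'}$
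up to permutations of rows and columns. Let $W$ be the set of heads of the long
arcs of $D$.\footnote{In \cite{BNT1,BNT2} this set is written
$\{i\in N: i-(k+1)\in N\}$ and has one element for each long arc of $D$. Since
$D$ may have chords, the formula is to be read along the arcs of $D$, as in the
construction of \cite[Section 4]{BNT2}.} The associated \emph{minor inequality}
is
\[
2\sum_{i\in W}x_i+\sum_{i\notin W}x_i\geq\left\lceil\frac{n'}{k'}\right\rceil .
\]
It is \emph{relevant} if $k'$ does not divide $n'$ and
$\lceil n'/k'\rceil>\lceil n/k\rceil$. The definition in \cite{BNT1} also
allows several disjoint dicycles, but one will be enough here.

\section{Properties of the linear relaxation of $Q(C^k_n)$}

The first lemma is a case of \cite[Lemma 3.1]{BNTT}, whose idea goes back to
Bartholdi, Orlin and Ratliff \cite{BOR}. We prove it by the device known as
systematic sampling \cite{Mad}.

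\begin{lemma}\label{round}
If $x\in R$ and $t=x(\Z_n)$ is an integer, then $x$ is a convex combination of
integer points $z\in R$ with $z(\Z_n)=t$.
\end{lemma}

\begin{proof}
Extend $x$ periodically and let $y_i=x_0+\dots+x_{i-1}$ for $i\geq 0$. For
$\theta\in[0,1)$ put
\[
z^\theta_i=\lfloor y_{i+1}+\theta\rfloor-\lfloor y_i+\theta\rfloor\geq 0 .
\]
Since $y_{i+n}=y_i+t$, this sequence has period $n$ and $z^\theta(\Z_n)=t$.
Since $y_{i+k}\geq y_i+1$, we have
$z^\theta(C^i)=\lfloor y_{i+k}+\theta\rfloor-\lfloor y_i+\theta\rfloor\geq 1$.
Only finitely many vectors $z^\theta$ occur, and their average over $\theta$ is
$x$, because $\int_0^1\lfloor a+\theta\rfloor\,d\theta=a$ for every real $a$.
\end{proof}

The second lemma is the part we need of the description of the fractional
vertices in \cite{AB} and of the numerical condition for minors in \cite{Ag}.
It has a direct proof.

\begin{lemma}\label{count}
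Let $x$ be a vertex of $R$ with $x(\Z_n)>1$, let $S$ be its support and let
$m=|S|$. Then $x=\frac1q\chi^S$ for a positive integer $q$ such that
\begin{equation}\label{gap}
m(k+1)\leq(q+1)n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the family of the sets $S\cap C^i$ with $x(C^i)=1$. As $x$
is a vertex, the equations $x(T)=1$, $T\in\mathcal T$, determine its $m$
positive coordinates. Thus $|\mathcal T|\geq m$.

Each member of $\mathcal T$ is a nonempty proper interval in the cyclic order
of $S$. No member properly contains another, since all have weight $1$. So
distinct members have distinct first elements, and therefore every element of
$S$ is the first element of exactly one member. When we move from one element
of $S$ to the next, the size of this member cannot drop, or the new member
would lie inside the old one. Going around the circle, we see that all members
have the same size $q$. Hence $\frac1q\chi^S$ solves the equations, and it
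equals $x$.

List the integers with residue in $S$ as $\dots<p_0<p_1<\cdots$, so that
$p_{j+m}=p_j+n$. For each $j$, some row meets $S$ exactly in
$p_{j+1},\dots,p_{j+q}$. Its $k$ elements lie strictly between $p_j$ and
$p_{j+q+1}$, so $p_{j+q+1}-p_j\geq k+1$. Summing over $j=0,\dots,m-1$ gives
\eqref{gap}.
\end{proof}

\section{Minor inequalities of $Q(C^k_{sk})$}

From here on $n=sk$ with $s,k\geq 2$. The residue classes
$X_j=\{j,j+k,\dots,j+(s-1)k\}$, $j\in\Z_k$, partition $\Z_n$, and each of them
meets each row exactly once. A \emph{transversal} is a set $W\subset\Z_n$ with
exactly one element in each class. Its \emph{transversal inequality} is
\begin{equation}\label{tr}
x(\Z_n)+x(W)\geq s+1 .
\end{equation}

This inequality is valid for $Q(C^k_{sk})$. Indeed, the gaps between cyclically
consecutive elements of a cover are at most $k$ and add up to $sk$. So a cover
either has at least $s+1$ elements or is a class, and a class satisfies
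\eqref{tr} with equality.

The dicycle in the next proof is the one of \cite[Section 4]{BNT2}. Identities
\eqref{trace} and \eqref{sum} are known for circulant minors
\cite[Section 3]{BNT1}. By deriving them from the dicycle itself, we avoid both
the characterization of minors and any case analysis of their parameters.

\begin{theorem}\label{minor}
A transversal inequality is either a sum of row inequalities or a relevant
minor inequality whose minor $C^{k'}_{n'}$ has $k'\geq 2$ and $n'=sk'+1$.
\end{theorem}

\begin{proof}
Write $W=\{w_j:j\in\Z_k\}$ with $w_j\in X_j$. From $w_j$, follow short arcs
(possibly none) up to the first visit to $w_{j+1}-k-1\in X_j$, and then take
the long arc to $w_{j+1}$. The classes are disjoint, so these paths form a
simple dicycle $D$. It has $k$ long arcs, and their heads form $W$.

Let $N$ be the vertex set of $D$, and let $D$ wind $n_1$ times around $\Z_n$.
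Its total length is $k|N|+k=n_1sk$. Putting $S=\Z_n\setminus N$, $n'=|S|$ and
$k'=k-n_1$, we get
\[
n'=sk-(sn_1-1)=sk'+1 .
\]
In particular $k'\geq 0$, since $n'\geq 0$ and $s\geq 2$.

Every $i\in\Z_n$ lies in exactly $n_1$ of the cyclic intervals $(u,v]$ spanned
by the arcs $(u,v)$ of $D$. It lies in $(u,v]$ precisely when $v\in C^i$, or
when $v=i+k$ and the arc is long. Thus $n_1=|N\cap C^i|+\chi^W_{i+k}$, that is,
\begin{equation}\label{trace}
|S\cap C^i|=k'+\chi^W_{i+k}.
\end{equation}
Since $i\in C^{p+1}$ if and only if $p\in C^{i-k}$, it follows that
\begin{equation}\label{sum}
\sum_{p\in S}x(C^{p+1})=k'x(\Z_n)+x(W).
\end{equation}

If $k'=1$, then \eqref{sum} exhibits \eqref{tr} as a sum of $n'=s+1$ row
inequalities. If $k'=0$, it says that $W$ is a row, and \eqref{tr} is the sum
of the row inequalities of $W,C^0,C^k,\dots,C^{(s-1)k}$.

Let $k'\geq 2$. By \eqref{trace}, every row contains $k'$ cyclically
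consecutive elements of $S$. For $p\in S$ we have $p\notin W$, so $C^{p-k}$
meets $S$ exactly in the $k'$ elements preceding $p$. Hence $C^k_n/N$ is
$C^{k'}_{n'}$. As $n'=sk'+1$, its minor inequality is \eqref{tr} and is
relevant.
\end{proof}

\begin{theorem}\label{sep}
The boolean and transversal inequalities can be separated with $O(n)$
arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Given $x$, check the bounds, and check the rows using
$x(C^{i+1})=x(C^i)-x_i+x_{i+k}$. Then form $W$ by choosing a smallest
coordinate of $x$ in each class. This transversal minimizes the left side of
\eqref{tr}, so it is the only one to be tested.
\end{proof}

By Theorem \ref{minor}, if $x$ satisfies the boolean inequalities, any violated
inequality found in this way is a relevant minor inequality.

\section{The Set Covering Polyhedron of $C^k_{2k}$ and $C^k_{3k}$}

We can now prove the theorem of \cite{BNT2}.

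\begin{theorem}\label{main}
Let $s\in\{2,3\}$ and $k\geq 2$. The boolean and transversal inequalities
describe $Q(C^k_{sk})$. Every non boolean facet is defined by a relevant minor
inequality with right hand side $s+1$, whose minor $C^{k'}_{n'}$ satisfies
$n'\equiv 1\pmod{k'}$.
\end{theorem}

\begin{proof}
Let $P$ be the set of points of $R$ that satisfy all transversal inequalities.
We show that every vertex $x$ of $P$ is integral. Let $S$ be its support.

Suppose that $S$ contains a class $X_j$. The vector $\chi^{X_j}$ vanishes
outside $S$ and satisfies all row and transversal inequalities with equality.
So every constraint that is tight at $x$ is tight at $\chi^{X_j}$, and
$x=\chi^{X_j}$.

Otherwise some transversal is disjoint from $S$, and its inequality gives
$x(\Z_n)\geq s+1$.

If $x(\Z_n)=s+1$, Lemma \ref{round} writes $x$ as a convex combination of
integer points of $R$ with coordinate sum $s+1$. These points lie in $P$, so
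the vertex $x$ is one of them.

If $x(\Z_n)>s+1$, no transversal inequality is tight, so $x$ is a vertex of
$R$. By Lemma \ref{count}, $x=\frac1q\chi^S$, and $m=|S|$ satisfies
\begin{equation}\label{key}
(s+1)q<m\leq\frac{(q+1)sk}{k+1}<s(q+1).
\end{equation}
The two outer terms and $m$ are integers, so $(s+1)q+2\leq s(q+1)$. This means
$q\leq s-2\leq 1$, and $x$ is integral.

Since $P$ lies in the nonnegative orthant, each of its points is
coordinatewise at least a convex combination of its vertices. Each vertex,
being integral, is at least the incidence vector of its support, which is a
cover. So $P\cap[0,1]^n\subseteq Q(C^k_{sk})$ by \eqref{up}. The reverse
inclusion is the validity of the inequalities.

By full dimensionality, a non boolean facet is therefore defined by a
transversal inequality. That inequality is not a sum of row inequalities, for
then the facet would be contained in, and hence equal to, the proper face
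defined by one of them. Theorem \ref{minor} completes the proof.
\end{proof}

The hypothesis on $s$ served only to exclude $q\geq 2$ in \eqref{key}. A closer
look at that line, which is not needed for Theorem \ref{main}, gives the exact
range of the description.

\begin{theorem}\label{range}
Let $s,k\geq 2$. The boolean and transversal inequalities describe
$Q(C^k_{sk})$ if and only if $(s-3)(k-2)\leq 8$.
\end{theorem}

\begin{proof}
The opposite condition $(s-3)(k-2)\geq 9$ is equivalent to
\begin{equation}\label{bad}
3sk\geq(2s+3)(k+1).
\end{equation}
If \eqref{key} holds with $q\geq 2$, then
\[
\frac{sk}{k+1}\geq\frac{(s+1)q+1}{q+1}=s+1-\frac{s}{q+1}\geq\frac{2s+3}{3},
\]
which is \eqref{bad}. So when \eqref{bad} fails, the proof of Theorem
\ref{main} applies.

Now assume \eqref{bad}, and put $m=2s+3$ and $p_j=\lfloor jn/m\rfloor$. We have
$3n/m\geq k+1$ and $2n/m<k$. Thus the $p_j$ increase strictly, and
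\[
p_{j+2}-p_j\leq k<p_{j+3}-p_j .
\]
Let $S=\{p_0,\dots,p_{m-1}\}$. Every row contains at least two elements of $S$,
and $C^{p_j+1}$ meets $S$ exactly in $p_{j+1},p_{j+2}$. The point
$x=\frac12\chi^S$ has coordinate sum $s+\frac32$, so it satisfies all boolean
and transversal inequalities. But a cover contained in $S$ meets every edge of
a cycle of length $2s+3$, so it has at least $s+2$ elements. Hence
$x\notin Q(C^k_{sk})$.
\end{proof}

For example, the description remains complete for $C^k_{4k}$ when $k\leq 10$
and fails for $C^{11}_{44}$. Throughout the range of Theorem \ref{range},
Theorems \ref{minor} and \ref{sep} show that all non boolean facets are given
by relevant minor inequalities, and that they can be separated in linear time.

\end{document}
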